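# Well-Conditioned Normalizing Flows In Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much likelihood a normalizing flow must give up when both it and its inverse are required to be Lipschitz. Consider densities on $\mathbb R^d$ with second moment at most $d$ and Fisher information at most $\beta d$. We first show that each of them can be fitted to within $\varepsilon$ nats per dimension by a flow with condition number $6\sqrt\beta\,\varepsilon^{-3/2}$. The bound does not depend on $d$ and requires no log-concavity, isoperimetry or connectedness. We then prove that it is optimal up to a constant factor. Finally, we realize the construction in standard architectures. Residual flows need $\Theta(\log(\beta/\varepsilon))$ blocks. Affine coupling flows with Gaussian padding need $\tilde O(1/\varepsilon)$ layers and conditioning polynomial in $\beta/\varepsilon$. For bounded data the padding can be removed, with depth and conditioning still independent of $d$.

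## 1 INTRODUCTION

Normalizing flows model a density by mapping data invertibly to Gaussian noise. They are used for density estimation, sampling and variational inference (Papamakarios et al., 2021).

Flows can, however, be badly conditioned: the map or its inverse may greatly amplify small perturbations. This matters because a) an ill-conditioned flow can fail to be invertible in floating point arithmetic (Behrmann et al., 2021), and b) nearly singular Jacobians obstruct likelihood training (Koehler et al., 2021). A natural remedy is to bound the Lipschitz constants in both directions before training.

What this remedy costs has not been known. Cornish et al. (2020) show that the constants must diverge as a flow converges to a target whose support has a different topology, but give no rate. Lee et al. (2021) ask which distributions well-conditioned coupling flows can approximate, and give a positive answer for log-concave targets. This leaves open whether a general multimodal target forces the conditioning or the depth to grow with the dimension, perhaps exponentially.

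We resolve this question for the loss on which flows are trained, the negative log likelihood. At any fixed accuracy in nats per dimension, neither conditioning nor depth needs to grow with $d$. At a fixed *total* Kullback–Leibler error, the worst-case condition number grows as $d^{3/2}$.

Our contributions are thus to a) construct a well-conditioned flow for every density with finite entropy and variance; b) prove matching lower bounds for the encoder and the decoder; and c) implement the flow with a dimension-independent number of residual or affine coupling layers.

## 2 BACKGROUND

### 2.1 Normalizing Flows

Write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$ and for its density. We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Logarithms are natural, and $c,C$ denote positive universal constants.

A *flow* is a diffeomorphism $f:\mathbb R^d\to\mathbb R^d$. We call $f$ the *encoder* and $f^{-1}$ the *decoder*. It defines the density
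$$q_f(x)=\gamma_d(f(x))\,|\det Df(x)|.$$
On data $X\sim\mu$, the excess negative log likelihood of this model is $\mathrm{KL}(\mu\|q_f)$, which we call the *likelihood gap*.

### 2.2 Flow Architectures

A *residual block* is a map $\mathrm{id}+g$ with $\mathrm{Lip}(g)\le 1/2$ (Behrmann et al., 2019). An *affine coupling layer* (Dinh et al., 2017) chooses a set $I$ of coordinates, its *mask*, and updates
$$x_I\leftarrow s(x_{I^c})\odot x_I+b(x_{I^c}),\qquad s>0.$$
The layer is *additive* if $s\equiv1$. We allow $g,s,b$ to be arbitrary smooth functions. Our results therefore concern depth and conditioning, and make no claim about the size of the networks inside each layer.

### 2.3 Defining Conditioning

**Definition 2.1** ($(A,B)$-flow). A flow $f$ is an $(A,B)$-flow if $\mathrm{Lip}(f)\le A$ and $\mathrm{Lip}(f^{-1})\le B$. Its *condition number* is $\mathrm{Lip}(f)\,\mathrm{Lip}(f^{-1})$.

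### 2.4 Regularity Of The Data

We normalize the data so that $\mathbb E|X|^2\le d$. Let $h$ denote differential entropy, and let $J(\mu)=4\int|\nabla\sqrt p|^2$ be the Fisher information of a law $\mu$ with density $p$.

**Definition 2.2** (Entropy increment). For $X\sim\mu$ with finite entropy and an independent $Z\sim\gamma_d$, set
$$\omega_\mu(t)=h(X+\sqrt t\,Z)-h(X).$$

The following facts are checked in Appendix A.

1. $\omega_\mu(t)\to0$ as $t\to0$.
2. $\omega_\mu(t)\le tJ(\mu)/2$.
3. If $X$ is dequantized by adding independent uniform noise on $[0,s]^d$, as is usual for images, then $\omega_\mu(t)\le 5d\sqrt t/(2s)$.

**Definition 2.3** (The class $\mathcal P_d(\beta)$). A law $\mu$ on $\mathbb R^d$ belongs to $\mathcal P_d(\beta)$ if $\mathbb E|X|^2\le d$ and $J(\mu)\le\beta d$.

The Cramér–Rao inequality forces $\beta\ge1$. The class contains every normalized Gaussian mixture with component covariance $\beta^{-1}I$, whatever the number of components. It also contains, for large enough $\beta$, laws whose supports have exponentially many connected components.

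## 3 WELL-CONDITIONED FLOWS

### 3.1 Bounding The Likelihood Gap

Our first result bounds the gap in terms of two constants that can be chosen in advance.

**Theorem 1** (Likelihood Bound). *Let $\mu$ have finite entropy and $\mathbb E|X|^2\le d$. For all $a,B>0$ there is a smooth flow $f$, the gradient of a convex function, such that $B^{-1}I\preceq Df\preceq(a+B^{-1})I$ everywhere and*
$$\mathrm{KL}(\mu\|q_f)\le\omega_\mu(a^{-2})+d\Big(\frac1B+\frac1{2B^2}\Big).$$
*Moreover, $\mathbb E|f(X)|^2\le(1+B^{-1})^2d$ and $\|Df(x)-Df(x')\|_F\le a^2|x-x'|$ for all $x,x'$.*

*Proof.* See Appendix A. ∎

The first term is the price of a Lipschitz encoder, which cannot resolve structure finer than $1/a$. The second is the price of a Lipschitz decoder. It is the same for every distribution, however its modes are arranged.

The proof starts from the optimal transport map that sends the *noised* data to the Gaussian, which is Lipschitz by Caffarelli's theorem. We average this map over the noise. Concavity of the likelihood in the map then transfers its performance to the clean data. Adding a small multiple of the identity makes the inverse Lipschitz and can only increase the log determinant.

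### 3.2 A Matching Lower Bound

For $\mu\in\mathcal P_d(\beta)$, $A\ge2$ and $B\ge1$, taking $a=A-1/B$ in Theorem 1 gives an $(A,B)$-flow with
$$\frac{\mathrm{KL}(\mu\|q_f)}d\le\frac{2\beta}{A^2}+\frac{3}{2B}.\tag{1}$$
Both terms are necessary, and one distribution forces both.

**Theorem 2** (Lower Bound). *Let $\beta\ge1250$, $A\ge\sqrt\beta$ and $d\ge6+\log(A/\sqrt\beta)$. There is $\mu\in\mathcal P_d(\beta)$, supported in $[-1,1]^d$, such that for every $B$ and every $(A,B)$-flow $f$,*
$$\frac{\mathrm{KL}(\mu\|q_f)}d\ge\max\Big\{\frac{\beta}{32000A^2},\ \frac1{96B}\Big\}.$$
*The second bound holds for every $B$-Lipschitz image of a standard Gaussian of any dimension.*

*Proof.* See Appendix A. ∎

The example places a bump at each word of an error-correcting code and a narrow spike inside each bump. A Lipschitz decoder must waste mass between the bumps, and a Lipschitz encoder cannot reach the height of the spikes.

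### 3.3 The Optimal Condition Number

**Theorem 3** (Optimal Conditioning). *For $\varepsilon\in(0,1]$, every $\mu\in\mathcal P_d(\beta)$ has a flow with likelihood gap at most $\varepsilon d$ and condition number at most $6\sqrt\beta\,\varepsilon^{-3/2}$. Conversely, let $\beta\ge1250$, $\varepsilon\le1/64000$ and $d\ge\log(1/\varepsilon)$. Then for some $\mu\in\mathcal P_d(\beta)$, every flow with gap at most $\varepsilon d$ has condition number at least $c\sqrt\beta\,\varepsilon^{-3/2}$.*

*Proof.* See Appendix A. ∎

A small gap per dimension does not by itself imply good samples (Theis et al., 2016). The theorem also covers the stronger requirement, since $\varepsilon$ may depend on $d$. Taking $\varepsilon=\delta/d$ gives total KL error $\delta$, and hence total variation error at most $\sqrt{\delta/2}$, at the optimal condition number $\Theta(\sqrt\beta\,(d/\delta)^{3/2})$.

## 4 IMPLEMENTATION

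We now build the flow of Theorem 1 from standard layers. Because it is the gradient of a convex function, it factors into a few maps close to the identity.

**Theorem 4** (Residual Depth). *For $\varepsilon\in(0,1/2]$, the flow in the first part of Theorem 3 is a scalar multiple of a composition of $O(\log(\beta/\varepsilon))$ residual blocks. For the distribution in the second part, every composition of residual blocks and scalar rescalings with gap at most $\varepsilon d$ has $\Omega(\log(\beta/\varepsilon))$ blocks.*

*Proof.* See Appendix B. ∎

Coupling layers are more restrictive, since they cannot apply a nonlinear function of a coordinate to that coordinate. Write $f=B^{-1}r_N\circ\dots\circ r_1$, where $r_k=\mathrm{id}+g_k$ and each $g_k$ has a small Lipschitz constant. Algorithm 1 simulates these blocks using an auxiliary vector $y$.

> **Algorithm 1:** Forward pass of the coupling flow.
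>
> **Input:** data $x$ and auxiliary vector $y$.
> **Requires:** orthogonal matrices $U_k$, a constant $\alpha$, a scalar function $\sigma$.
>
> 1. $w\leftarrow\alpha y$.
> 2. For $k=1,\dots,N$:
>    - $w\leftarrow U_kw$
>    - $w\leftarrow w+x$
>    - $x\leftarrow x+g_k(w)$
>    - $w\leftarrow w-r_k^{-1}(x)$
> 3. Return $(x/B,\ \sigma(x)w/\alpha)$.

The loop preserves volume, so $w$ contracts whenever $x$ expands. Without the matrices $U_k$, this contraction would be anisotropic, and one scaling could not undo it. Random rotations make it nearly isotropic, so that $|w|$ records the accumulated log determinant. The last line converts this contraction into likelihood. In the proof, the rotations are themselves replaced by additive couplings.

**Theorem 5** (Coupling Flows With Padding). *Let $\mu\in\mathcal P_d(\beta)$ and $\varepsilon\in(0,1/2]$. There is a composition $G$ of $O(\varepsilon^{-1}\log^2(\beta/\varepsilon))$ affine coupling layers on $\mathbb R^d\times\mathbb R^d$, each updating one of the two halves, such that*
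$$\mathrm{KL}(\mu\otimes\gamma_d\,\|\,q_G)\le\varepsilon d.$$
*At every input $(x,y)$, the Jacobian of $G$, and of each initial segment of its layers, has singular values in $[\Lambda^{-1},\Lambda]$, where $\Lambda=(\beta/\varepsilon)^C(1+|y|/\sqrt d)$.*

*Proof.* See Appendix B. ∎

The factor $1+|y|/\sqrt d$ is at most $3$ with probability at least $1-e^{-d/2}$. It arises because an affine layer with a nonconstant scale is never globally Lipschitz.

The analysis uses only the norm of $y$, which need be neither Gaussian nor independent of $x$. We can therefore borrow $y$ from a small fraction of the data coordinates.

**Theorem 6** (Coupling Flows Without Padding). *Let $\mu\in\mathcal P_d(\beta)$ be supported in $[-1,1]^d$. Let $\varepsilon\in(0,1/2]$ satisfy $\varepsilon d\ge4(1+\log\beta)$. There is a composition $G$ of $O(\varepsilon^{-2}\log^4(\beta/\varepsilon))$ affine coupling layers on $\mathbb R^d$ with $\mathrm{KL}(\mu\|q_G)\le\varepsilon d$. On $[-1,1]^d$, the Jacobian of each initial segment has singular values in $[\Lambda^{-1},\Lambda]$, where $\Lambda=\exp(C\varepsilon^{-1}\log^2(\beta/\varepsilon))$.*

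*Proof.* See Appendix B. ∎

Here the masks are unbalanced and vary between layers.

## 5 RELATED WORK

**Limits Of Lipschitz Generators.** Cornish et al. (2020) prove that topological mismatch forces the bi-Lipschitz constant to diverge. Verine et al. (2023) give total variation lower bounds for bi-Lipschitz flows, using regions of high and low density. Salmona et al. (2022) use Gaussian isoperimetry to bound the error of Lipschitz generators on multimodal targets. Theorem 2 uses these same two obstructions, a density cap and isoperimetry. Theorem 1 shows that together they determine the worst-case rate.

**Lipschitz Transport.** Dimension-free Lipschitz maps onto a target are known under convexity assumptions (Caffarelli, 2000) and for log-Lipschitz perturbations (Fathi et al., 2024). Iske and Schönlieb (2026) obtain bi-Lipschitz approximations of more general targets from the probability flow ODE, through Lipschitz bounds on the score. Huang et al. (2021) introduce flows given by strongly convex potentials and prove their universality in distribution. Our use of concavity of the log determinant follows McCann (1997).

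**Expressivity Of Flow Architectures.** Bartlett et al. (2018) factor smooth invertible maps into near-identity maps. Kong and Chaudhuri (2021) bound the depth of residual flows in maximum mean discrepancy. Huang et al. (2020), Teshima et al. (2020) and Koehler et al. (2021) prove universality of coupling flows in weak or Wasserstein senses, which do not control likelihood. Draxler et al. (2024) prove convergence of a layerwise construction in a measure weaker than KL.

The closest work is Lee et al. (2021). They use Gaussian padding and Hénon-type shears, as we do, to approximate smooth strongly log-concave targets in Wasserstein distance. Their condition number does not depend on the accuracy, which Theorem 3 rules out for globally Lipschitz flows on general targets. Random rotations between couplings are used by Draxler et al. (2022) to whiten the covariance. Our way of recording the log determinant is a form of the trace estimator of Hutchinson (1989).

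## 6 CONCLUSION

We have shown that Lipschitz constraints on a flow and its inverse cost $\Theta(\beta/A^2+1/B)$ nats per dimension in the worst case. Residual flows attain this trade-off at logarithmic depth. Coupling flows attain any fixed accuracy per dimension with depth and conditioning independent of $d$. We do not claim that the coupling bounds are optimal in $\varepsilon$. In particular, we leave open whether polynomial conditioning is possible without padding.

## A PROOFS

### Facts About The Entropy Increment

We have $\omega_\mu(t)=I(Z;X+\sqrt tZ)\ge0$.

*Fact 1.* As $t\to0$, the law of $X+\sqrt tZ$ converges to $\mu$ weakly and in second moment. Lower semicontinuity of $\mathrm{KL}(\cdot\|\gamma_d)$ gives $\limsup h(X+\sqrt tZ)\le h(X)$.

*Fact 2.* De Bruijn's identity gives $\omega_\mu'(t)=\frac12J(X+\sqrt tZ)$, and convolution does not increase Fisher information (Stam, 1959). Integrate and use Fact 1.

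*Fact 3.* Let $\sigma=\sqrt t/s$ and let $U$ be uniform on $[0,1]$. Data processing gives $\omega_\mu(t)\le d\,h(U+\sigma Z_1)$. Bound this entropy by the cross-entropy against the density $(1+2\sigma)^{-1}\exp(-\mathrm{dist}(u,[0,1])/\sigma)$. Since $\mathbb E\,\mathrm{dist}(U+\sigma Z_1,[0,1])\le\sigma^2/2$, we get $h(U+\sigma Z_1)\le2\sigma+\sigma/2$.

### Proof Of Theorem 1

We use two published results.

- **Caffarelli's contraction theorem** (Caffarelli, 2000; in this form, Chewi and Pooladian, 2023). Let $e^{-V}$ and $e^{-W}$ be smooth densities on $\mathbb R^d$ with finite second moments, $\nabla^2V\preceq a^2I$ and $\nabla^2W\succeq I$. Then the Brenier map from $e^{-V}$ to $e^{-W}$, which is the gradient of a convex function, is $a$-Lipschitz. Convexity of $V$ is not required.
- **Change of variables** (McCann, 1997). The Brenier map $T_0$ from a density $p$ to a density $q$ satisfies $p=(q\circ T_0)\det DT_0$ almost everywhere with respect to $p$.

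**Transporting the noised data.** Put $t=a^{-2}$, and let $p_t$ be the density of $X_t=X+\sqrt tZ$. It is smooth and positive, and
$$-\nabla^2\log p_t(u)=t^{-1}I-t^{-2}\,\mathrm{Cov}(X\mid X_t=u)\preceq a^2I.$$
The Brenier map $T_0$ from $p_t$ to $\gamma_d$ therefore satisfies $0\preceq DT_0\preceq aI$ almost everywhere. Change of variables gives
$$\mathbb E|T_0(X_t)|^2=d,\qquad \mathbb E\log\det DT_0(X_t)=\tfrac d2\log(2\pi e)-h(X_t).\tag2$$

**Averaging over the noise.** Define
$$T(x)=\mathbb E\,T_0(x+\sqrt tZ),\qquad H=DT,\qquad f=T+B^{-1}\mathrm{id}.$$
The map $T$ is smooth and is the gradient of a convex function. Also $H(x)=\mathbb E\,DT_0(x+\sqrt tZ)$, so $0\preceq H\preceq aI$. Thus $f$ is a diffeomorphism with the stated bounds on $Df$.

By monotonicity and concavity of the log determinant,
$$\log\det Df(x)\ge\mathbb E\log\det DT_0(x+\sqrt tZ).$$
Jensen's inequality gives $\mathbb E|T(X)|^2\le d$, so $\mathbb E|f(X)|^2\le(1+B^{-1})^2d$ by Minkowski's inequality. Together with (2), these give
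$$\mathbb E[-\log q_f(X)]\le h(X_t)+\tfrac d2\big((1+B^{-1})^2-1\big).$$
Subtracting $h(X)$ proves the likelihood bound.

**Regularity of the Jacobian.** Fix a vector $v$ and set $u=(DT_0)v$, so that $|u|\le a|v|$. Mixed derivatives commute, so $\partial_vH(x)$ is the Jacobian of $x\mapsto H(x)v=\mathbb E\,u(x+\sqrt tZ)$. Differentiating the Gaussian kernel gives
$$\partial_vH(x)=a\,\mathbb E\big[u(x+\sqrt tZ)Z^\top\big].$$
The coordinates of $Z$ are orthonormal in $L^2$. Bessel's inequality, applied to each row, gives $\|\partial_vH\|_F\le a^2|v|$. ∎

### Proof Of Theorem 2

**The distribution.** Greedy packing and Hoeffding's inequality give a code $\{c_1,\dots,c_L\}\subset\{\pm\frac12\}^d$ with pairwise Hamming distance at least $d/4$ and $L\ge\max\{2,e^{d/8}\}$. Set
$$w=\frac1{40A},\qquad\tau=\frac{\beta w^2}{20}=\frac\beta{32000A^2}.$$
Let $X=K+RW$, with the following independent ingredients:

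- $K$ is a uniformly random codeword;
- $R=w$ with probability $\tau$, and $R=1/8$ otherwise;
- $W$ has independent coordinates with density $\cos^2(\pi u/2)$ on $[-1,1]$.

Then $X\in[-1,1]^d$ and $J(W)=\pi^2d$. Convexity of Fisher information gives $J(X)\le\pi^2(64+\beta/20)d\le\beta d$. So the law $\mu$ of $X$ lies in $\mathcal P_d(\beta)$.

**The encoder bound.** If $\mathrm{Lip}(f)\le A$, then $q_f\le Q:=(A/\sqrt{2\pi})^d$. The function $\psi(u)=u(\log(u/Q)-1)_+$ is nondecreasing. For the density $p$ of $\mu$,
$$p\log(p/q_f)-p+q_f\ge\psi(p).$$
Let $p_1$ be the density of $K+wW$. Then $p\ge\tau p_1$. Its support has volume at most $(4w)^d$, so $h(p_1)\le-d\log(10A)$. Integrating,
$$
\begin{aligned}
\mathrm{KL}(\mu\|q_f)&\ge\int\psi(\tau p_1)\ge\tau\big(\log\tau-h(p_1)-\log Q-1\big)\\
&\ge\tau\big(3d-12-2\log(A/\sqrt\beta)\big)\ge\tau d.
\end{aligned}
$$
We used $\log(10\sqrt{2\pi})>3$ and $\log32000<11$.

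**The decoder bound.** Let $q$ be the image of a standard Gaussian under a $B$-Lipschitz map. The cubes $c_i+[-\frac18,\frac18]^d$ each have $\mu$-mass $1/L$ and are at least $\sqrt d/4$ apart. Let $u_i$ be their $q$-masses. We may assume all $u_i>0$, since otherwise the divergence is infinite.

Put $r=\sqrt d/(8B)$. The open $r$-neighborhoods of the preimages of these cubes are disjoint, so their Gaussian measures $v_i$ satisfy $\sum_iv_i\le1$. Data processing and Jensen's inequality give
$$\mathrm{KL}(\mu\|q)\ge\frac1L\sum_i\log\frac1{Lu_i}\ge\frac1L\sum_i\log\frac{v_i}{u_i}.\tag3$$

Let $\Phi$ be the Gaussian distribution function and $b_i=\Phi^{-1}(v_i)$. The Gaussian isoperimetric inequality (Borell, 1975) states that $b_i\ge\Phi^{-1}(u_i)+r$. Since $\log\Phi$ is concave,
$$\log(v_i/u_i)\ge r\lambda_i,\qquad\lambda_i:=\Phi'(b_i)/\Phi(b_i)>0.$$

At least half of the indices have $v_i\le\min\{1/2,2/L\}$. For these, $b_i\le0$, so $\lambda_i\ge\sqrt{2/\pi}$, and Mills' inequality gives $\lambda_i\ge|b_i|$. Using concavity again,
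$$\frac d8-\log4\le\log\frac1{2v_i}=\log\Phi(0)-\log\Phi(b_i)\le|b_i|\lambda_i\le\lambda_i^2.$$
Hence $d\le8(1+\frac\pi2\log4)\lambda_i^2\le36\lambda_i^2$. Substituting into (3) gives
$$\mathrm{KL}(\mu\|q)\ge\frac12\cdot\frac{\sqrt d}{8B}\cdot\frac{\sqrt d}6=\frac d{96B}.\qquad∎$$

### Proof Of Theorem 3

For the upper bound, apply (1) with $A=2\sqrt{\beta/\varepsilon}$ and $B=3/\varepsilon$.

For the lower bound, apply Theorem 2 with $A=\sqrt{\beta/(64000\varepsilon)}$. The assumptions on $\varepsilon$ and $d$ imply its hypotheses. A flow with $\mathrm{Lip}(f)\le A$ has gap at least $2\varepsilon d$. A flow with gap at most $\varepsilon d$ therefore has $\mathrm{Lip}(f)>A$, and it has $\mathrm{Lip}(f^{-1})\ge1/(96\varepsilon)$ by the decoder bound. ∎

## B IMPLEMENTING WELL-CONDITIONED FLOWS

Throughout, $f=T+B^{-1}\mathrm{id}$ is the flow of Theorem 1 with $a,B\ge1$. We write $H=DT$ and $\kappa=1+aB$.

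### B.1 Factoring The Flow

Suppose $d=Mm$, and split the coordinates into $M$ blocks of size $m$. Let $P_i$ be the projection onto block $i$. The case $M=1$ suffices for Theorems 4 and 5.

Choose $n$ so that $\eta:=\kappa^{1/n}-1\le1/2$, and put $N=nM$. Define
$$s_j=\frac{(1+\eta)^j-1}{a},\qquad\delta_j=s_j-s_{j-1}=\frac{\eta(1+as_{j-1})}{a}.$$
Then $s_0=0$ and $s_n=B$. For $k=(j-1)M+i$ with $1\le i\le M$, set
$$S_0=0,\qquad S_k=S_{k-1}+\delta_jP_i,\qquad F_k=\mathrm{id}+S_kT.$$
Thus $F_0=\mathrm{id}$ and $F_N=Bf$.

**Lemma 7** (Factorization).

1. *Each $F_k$ is a smooth diffeomorphism with $\mathrm{Lip}(F_k^{-1})\le2$.*
2. *The map $r_k=F_k\circ F_{k-1}^{-1}$ equals $\mathrm{id}+g_k$, where $g_k$ takes values in block $i$. Its Jacobian is $Dg_k=P_iK$ for a symmetric matrix field $0\preceq K\preceq\eta I$.*
3. *The functions $\ell_k(\xi)=\log\det Dr_k(F_{k-1}(\xi))$ satisfy*
$$\sum_k\ell_k=\ell:=\log\det(I+BH),\qquad\sum_k\mathrm{Lip}(\ell_k)\le\Gamma\sqrt m,\qquad\Gamma:=4a^2MB.$$

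*Proof.* (1) The map $E=\mathrm{id}+s_{j-1}T$ is the gradient of a $1$-strongly convex function, so it is a diffeomorphism with $1$-Lipschitz inverse. The Jacobian of $T\circ E^{-1}$ is $H(I+s_{j-1}H)^{-1}$, which has norm at most $a/(1+as_{j-1})$. Therefore
$$F_k\circ E^{-1}=\mathrm{id}+(S_k-s_{j-1}I)\,T\circ E^{-1}$$
is an $\eta$-Lipschitz perturbation of the identity. The contraction principle gives the claim.

(2) We have $g_k=\delta_jP_i\,T\circ F_{k-1}^{-1}$, so we can take
$$K=\delta_jH(I+S_{k-1}H)^{-1}=\delta_jH^{1/2}\big(I+H^{1/2}S_{k-1}H^{1/2}\big)^{-1}H^{1/2}.$$
This matrix is symmetric and positive semidefinite. Since $S_{k-1}\succeq s_{j-1}I$, it is at most $\delta_jH(I+s_{j-1}H)^{-1}\preceq\eta I$.

(3) The expressions $\ell_k=\log\det(I+S_kH)-\log\det(I+S_{k-1}H)$ telescope. Differentiating one of them gives
$$\partial_v\ell_k=\mathrm{tr}\big[(I+S_kH)^{-1}(S_k-S_{k-1})(I+HS_{k-1})^{-1}\,\partial_vH\big].$$
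Both inverses have norm at most $2$ by part (1). Also $\|S_k-S_{k-1}\|_F=\delta_j\sqrt m$ and $\|\partial_vH\|_F\le a^2|v|$. Hence $\mathrm{Lip}(\ell_k)\le4a^2\delta_j\sqrt m$, and summing over $k$ finishes the proof. ∎

**Proof of Theorem 4.** Take $M=1$ and $n=\lceil\log\kappa/\log(3/2)\rceil$. Lemma 7 gives $f=B^{-1}r_n\circ\dots\circ r_1$, and $\kappa=6\sqrt\beta\,\varepsilon^{-3/2}$ for the flow of Theorem 3.

Conversely, a residual block has condition number at most $3$, and a scalar rescaling has condition number $1$. The proof of Theorem 3 then forces
$$3^n\ge\frac{\sqrt{\beta/(64000\varepsilon)}}{96\varepsilon}\ge\sqrt{\beta/\varepsilon}.\qquad∎$$

### B.2 Simulating One Block

Fix $k$, and abbreviate $r=r_k$ and $g=g_k$. Let $\iota:\mathbb R^m\to\mathbb R^d$ be the inclusion of the block changed by $r$. Define $\mathcal C_k(x,w)=(x',w')$ on $\mathbb R^d\times\mathbb R^m$ by
$$v=x+\iota w,\qquad x'=x+g(v),\qquad u=r^{-1}(x'),\qquad\iota w'=v-u.$$
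This is well defined because $x,v,x',u$ agree outside the block. It is the composition of the three additive couplings
$$w\leftarrow w+\iota^\top x,\qquad x\leftarrow x+g\big((I-P_i)x+\iota w\big),\qquad w\leftarrow w-\iota^\top r^{-1}(x),$$
whose shifts are $2$-Lipschitz.

**Lemma 8** (One Step). *Suppose $\eta\le1/10$. Then $|w'|\le|w|$, $|x'-r(x)|\le\eta|w|$ and $\|D\mathcal C_k-I\|\le4\eta$. If $w$ is uniform on the sphere of radius $\rho$ in $\mathbb R^m$, then*
$$\mathbb E|w'|^2\le\rho^2\exp\Big(3\eta^2-\frac2m\inf_{|b|\le\rho}\log\det Dr(x+\iota b)\Big).$$

*Proof.* The bound on $x'-r(x)=g(v)-g(x)$ is immediate.

Since $r(v)-r(u)=\iota w$, we have $w=(I+\iota^\top\bar K\iota)w'$, where $\bar K$ is the average of $K$ on the segment from $u$ to $v$. Hence $|w'|\le|w|$ and $|u-x|=|w-w'|\le\eta|w|$. In particular, $|g(u)-g(x)|\le\eta^2|w|$. Expanding $\iota w'=\iota w-(g(v)-g(u))$ gives
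$$|w'|^2\le(1+3\eta^2)|w|^2-2\langle\iota w,\,g(x+\iota w)-g(x)\rangle.$$
By the divergence theorem, the expectation of this inner product is $\rho^2/m$ times the average of $\mathrm{tr}(\iota^\top K\iota)$ over $\{x+\iota b:|b|\le\rho\}$. Moreover,
$$\mathrm{tr}(\iota^\top K\iota)\ge\log\det(I+\iota^\top K\iota)=\log\det Dr.$$
The expectation bound now follows from $1+z\le e^z$.

For the Jacobian, differentiate along a unit vector $(\dot x,\dot w)$. Then $|\dot x'-\dot x|\le\sqrt2\,\eta$ and $|\dot u-\dot x'|\le\frac\eta{1-\eta}|\dot x'|\le1.3\eta$. Since $\iota(\dot w'-\dot w)=\dot x-\dot u$, we get $|\dot w'-\dot w|\le2.8\eta$. Together these give $\|D\mathcal C_k-I\|\le4\eta$. ∎

### B.3 Simulating The Flow

**Lemma 9** (Pointwise Simulation). *Let $\zeta,\theta\in(0,1/32]$. There is a random composition $G$ of $O(M^2\zeta^{-1}\log^2\kappa)$ affine coupling layers on $\mathbb R^d\times\mathbb R^m$ such that, for every $(x,y)$,*
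$$\mathbb E_G\log\frac{q_f(x)\gamma_m(y)}{q_G(x,y)}\le\theta|y|\big(\sqrt m+|f(x)|+|y|\big)+\frac{|y|^2}2\Big(e^{\zeta+4\theta|y|/\sqrt m}-1\Big).\tag4$$
*For every realization, the Jacobian at $(x,y)$ of each initial segment of $G$, and the inverse of that Jacobian, have norm at most $\kappa^{CM}\theta^{-1}(1+|y|/\sqrt m)$.*

*Proof.* Take $n=\lceil12M\zeta^{-1}\log^2\kappa\rceil$. Then $\eta\le2(\log\kappa)/n$, so
$$\eta\le1/10,\qquad N\eta\le2M\log\kappa,\qquad3N\eta^2\le\zeta.$$
Set $\alpha=\theta/(2\Gamma(1+N\eta))$. Let $U_1,\dots,U_N$ be independent Haar matrices in $O(m)$. Define
$$(x_0,w_0)=(x,\alpha y),\qquad(x_k,w_k)=\mathcal C_k(x_{k-1},U_kw_{k-1}),\qquad\xi_k=F_k^{-1}(x_k).$$
The output is
$$G(x,y)=(z,y'),\qquad z=x_N/B=f(\xi_N),\qquad y'=\alpha^{-1}e^{\ell(\xi_N)/m}\,w_N.$$
The initial scaling and the two final scalings are affine couplings. All other steps preserve volume, so
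$$\log|\det DG|=\ell(\xi_N)-d\log B=\log\det Df(\xi_N).$$
Consequently,
$$q_G(x,y)=q_f(\xi_N)\,\gamma_m(y').\tag5$$

**Tracking the data.** By Lemma 8, $|w_k|\le\alpha|y|$ for all $k$. Since $\xi_{k-1}=F_k^{-1}(r_k(x_{k-1}))$, Lemmas 7 and 8 give $|\xi_k-\xi_{k-1}|\le2\eta\alpha|y|$. Therefore every $\xi_k$, and every point $F_{k-1}^{-1}(x_{k-1}+\iota b)$ with $|b|\le\alpha|y|$, lies within distance
$$\Delta:=2(1+N\eta)\alpha|y|=\theta|y|/\Gamma$$
of $x$. We have $\mathrm{Lip}(\ell)\le\Gamma\sqrt m$ and $\mathrm{Lip}(f)\le\Gamma$. It follows that
$$\log\frac{q_f(x)}{q_f(\xi_N)}\le\theta|y|\sqrt m+\theta|y|\,|f(x)|+\tfrac12\theta^2|y|^2.\tag6$$

**Tracking the auxiliary vector.** Conditionally on $U_1,\dots,U_{k-1}$, the vector $U_kw_{k-1}$ is uniform on a sphere. Lemma 8 gives
$$\mathbb E\big[|w_k|^2\,\big|\,U_1,\dots,U_{k-1}\big]\le|w_{k-1}|^2\exp\Big(3\eta^2-\frac2m\big(\ell_k(x)-\Delta\,\mathrm{Lip}(\ell_k)\big)\Big).$$
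The exponential factor is deterministic, so we can iterate:
$$\mathbb E|w_N|^2\le\alpha^2|y|^2\exp\Big(\zeta-\frac{2\ell(x)}m+\frac{2\theta|y|}{\sqrt m}\Big).$$
Since $\ell(\xi_N)\le\ell(x)+\theta|y|\sqrt m$ always holds, we obtain
$$\mathbb E|y'|^2\le|y|^2e^{\zeta+4\theta|y|/\sqrt m}.$$
Together with (5) and (6), this proves (4).

**Replacing the rotations by couplings.** Let $p$ be the first block of the data vector. For an orthogonal $V$, the additive couplings
$$p\leftarrow p+Vw,\qquad w\leftarrow w-V^\top p,\qquad p\leftarrow p+Vw$$
send $(p,w)$ to $(Vw,-V^\top p)$. Applying them with $V=-I$ and then with $V=U_k^\top$ gives $(U_k^\top p,\,U_kw)$.

This rotates $w$ as required. It also leaves the data stored as $Rx_k$, for a known block-diagonal orthogonal matrix $R$. We compensate by conjugating each subsequent step by $(x,w)\mapsto(Rx,w)$. For the layers used here, conjugation preserves the coupling form, the mask and the Lipschitz constants. The final output becomes $(Rz,y')$, which changes neither $q_G$ nor the singular values. The resulting flow has $9N+3$ coupling layers.

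**Conditioning.** By Lemma 8, any run of complete steps has a Jacobian whose norm and inverse norm are at most $e^{8N\eta}\le\kappa^{16M}$. An incomplete step contributes a further factor of at most $3^8$. The first scaling contributes at most $\alpha^{-1}$.

The final scalings use $\sigma=\exp(\ell\circ F_N^{-1}/m)$. This function takes values in $[1,\kappa^M]$ and satisfies $|\nabla\log\sigma|\le2\Gamma/\sqrt m$. Their joint Jacobian is
$$\begin{pmatrix}B^{-1}I&0\\0&\alpha^{-1}\sigma I\end{pmatrix}\begin{pmatrix}I&0\\w_N(\nabla\log\sigma)^\top&I\end{pmatrix},$$
and $|w_N|\,|\nabla\log\sigma|\le|y|/\sqrt m$. Multiplying these bounds, and using $a,B\le\kappa$ and $\kappa\ge2$, proves the claim. ∎

### B.4 Proof Of Theorem 5

Take $a=\sqrt{2\beta/\varepsilon}$ and $B=6/\varepsilon$. Theorem 1 gives $\mathrm{KL}(\mu\|q_f)\le\varepsilon d/2$ and $\mathbb E|f(X)|^2\le4d$. Apply Lemma 9 with $M=1$, $m=d$ and $\zeta=\theta=\varepsilon/38$, and integrate (4) against $\mu\otimes\gamma_d$.

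The first term contributes at most $4\theta d$. For the second, use $4\theta|y|/\sqrt d\le2\theta+2\theta|y|^2/d$ to get
$$\mathbb E\big[|Y|^2e^{4\theta|Y|/\sqrt d}\big]\le e^{2\theta}\,d\,(1-4\theta/d)^{-d/2-1}\le de^{14\theta}.$$
That term therefore contributes at most $\frac d2(e^{15\theta}-1)\le15\theta d$.

The densities $q_G$ are uniformly bounded, so Tonelli's theorem lets us exchange the expectations:
$$\mathbb E_G\,\mathrm{KL}(\mu\otimes\gamma_d\|q_G)\le\varepsilon d/2+19\theta d=\varepsilon d.$$
Fix a realization of $G$ that attains this bound. The depth and conditioning follow from Lemma 9, since $\kappa\le10\sqrt\beta\,\varepsilon^{-3/2}$. ∎

### B.5 Proof Of Theorem 6

Set
$$m=\Big\lfloor\frac{\varepsilon d}{4(1+\log\beta)}\Big\rfloor\ge1,\qquad M=\lfloor d/m\rfloor-1,\qquad k=d-Mm.$$
Then $m\le k<2m$ and $1\le M\le8(1+\log\beta)/\varepsilon$.

Fisher information is a sum of $d$ coordinate contributions. Let $Y$ consist of the $k$ data coordinates with the smallest contributions, and let $X'$ consist of the other $Mm$. The conditional law of $Y$ given $X'$ then has expected Fisher information at most $\beta k$.

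Stam's inequality states that $h(\nu)\ge\frac k2\log(2\pi ek/J(\nu))$ for a law $\nu$ on $\mathbb R^k$. With Jensen's inequality, it gives $h(Y\mid X')\ge\frac k2\log(2\pi e/\beta)$. Since $|Y|^2\le k$,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid X')\,\|\,\gamma_k\big)\le\tfrac k2\log\beta\le m\log\beta.$$

Marginalization does not increase Fisher information, so $J(X')\le\beta d$. Also $|X'|^2\le Mm$. Apply Theorem 1 to $X'$ with $a=\sqrt{2\beta/\varepsilon}$ and $B=6/\varepsilon$. The chain rule for KL gives
$$\mathrm{KL}(\mu\,\|\,q_f\otimes\gamma_k)\le\varepsilon d/2+m\log\beta.$$

Now apply Lemma 9 with $\zeta=1/32$ and $\theta=\varepsilon/16$. Use $m$ coordinates of $Y$ as the auxiliary vector $y$, and leave the other $k-m$ untouched. Inequality (4) holds pointwise, so dependence between $X'$ and $Y$ does not affect it. Since $|y|\le\sqrt m$ and $\mathbb E|f(X')|\le2\sqrt d$, its right side has expectation at most $4\theta d+m$. Some realization of $G$ therefore satisfies
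$$\mathrm{KL}(\mu\|q_G)\le\frac{\varepsilon d}2+m(1+\log\beta)+\frac{\varepsilon d}4\le\varepsilon d.$$
Its depth is $O(M^2\log^2\kappa)$. On the cube, the Jacobians of its initial segments and their inverses have norm at most $2\kappa^{CM}/\theta$. Substituting the bounds on $M$ and $\kappa$ completes the proof. ∎
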